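\documentclass[11pt,a4paper]{article}
\usepackage{geometry}
\usepackage{amsfonts,amssymb,amsthm,amsmath}

\newcommand{\T}{\mathsf{T}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\tO}{\widetilde{O}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Ker}{Ker}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{algo}{Algorithm}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\begin{document}

\title{Most Square Gaussian Absolute Value Equations with a Planted Solution Can Be Solved in Polynomial Time}
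\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A randomized algorithm is given for the absolute value equation $Ax+B|x|=c$ in which the entries of $A,B\in\R^{n\times n}$ and of a hidden vector $x^*$ are independent standard normal variables and $c=Ax^*+B|x^*|$. For every $\varepsilon\in(0,1)$, it returns an exact solution (not necessarily $x^*$) with probability at least $1-\varepsilon$ within $n^{K/\varepsilon}$ operations on real numbers, where $K$ is an absolute constant. The algorithm smooths the projection onto the complementarity set in the feasibility reformulation of the equation, computes fixed points by continuation, and uses them to decide the signs of the unknowns one at a time. We also show that the sign pattern of $x^*$ has conditional entropy $S_*n+O(\log n)$ given the data, where $S_*>0$.
\end{abstract}

\section{Introduction}

This paper concerns the average-case complexity of the \emph{absolute value equation (AVE)}
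\begin{equation}\label{eqn:AVE}
Ax+B|x|=c,
\end{equation}
with data $A,B\in\R^{m\times n}$ and $c\in\R^m$. The equation is equivalent to the linear complementarity problem and is NP-hard \cite{Man07,MM06}; see \cite{survey} for a survey. Alcantara, Chen and Tam \cite{ACT} recast it as a feasibility problem. Up to scaling, their reformulation reads as follows. Put $x_\pm=\max(\pm x,0)$ and $T=[\,A+B\ \ B-A\,]$. Then $x$ solves \eqref{eqn:AVE} exactly when $(x_+,x_-)$ lies in both of the sets
\begin{equation}\label{eqn:C1C2}
C_1=\{w\in\R^{2n}:Tw=c\},\qquad C_2=\{w\in\R^{2n}:(w_i,w_{n+i})\in M\ \text{for all } i\},
\end{equation}
where $M$ is the union of the two nonnegative axes in $\R^2$. They apply the method of alternating projections (MAP) to these sets and test it on the following \emph{planted Gaussian model} \cite[Example~4.3]{ACT}:
\begin{equation}\label{eqn:model}
A,\ B,\ x^*\ \text{have independent } N(0,1)\text{ entries},\qquad c=Ax^*+B|x^*|.
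\end{equation}
MAP solved all their instances for $m/n\in\{0.25,0.5,0.75,1.5,2,3\}$. The classical case $m=n$ is not in this list. It is special: the solutions are isolated, so there is no freedom with which to repair a wrong sign, and there are no surplus equations to single out $x^*$.

\medskip
The earlier work that bears on this case falls into four groups.
\begin{itemize}
\item[(a)] \textit{Projection and iterative methods.} MAP converges locally, and under a $P$-matrix condition all its fixed points are solutions \cite{ACT}. Alcantara and Lee \cite{AL} proved global convergence under that condition. Non-square systems are treated under other matrix conditions in \cite{CLL,XQH}. The $P$-matrix condition requires $\det(A+B\diag\tau)$ to have the same sign for all $\tau\in\{\pm1\}^n$. In the model \eqref{eqn:model} this has probability at most $2^{-n}$, because the columns of $A-B$ are symmetric and independent given $A+B$.
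\item[(b)] \textit{Convex relaxation.} If $C_2$ is replaced by the nonnegative orthant, the results of Donoho and Tanner \cite{DT} place the threshold for recovering $x^*$ at $m/n=3/2$.
\item[(c)] \textit{Deciding one variable at a time.} Signed Gaussian elimination \cite{Radons} does this for certain uniquely solvable AVEs. For random constraint satisfaction problems, the use of approximate marginals to guide such decisions is known as decimation \cite{MRS}.
\item[(d)] \textit{Sampling by localization.} One can sample from a distribution by simulating a process that gradually reveals the sample \cite{EMS,Mon}. For noisy Gaussian linear models below the message passing threshold, Cui, Yu and Liu \cite{CYL} approximate a smoothed posterior to within an arbitrarily small multiple of $n$ in Kullback--Leibler (KL) divergence. Much finer guarantees are known for spin glasses \cite{DLSS,HMP}. They rest on accurate solutions of the Thouless--Anderson--Palmer (TAP) equations \cite{TAP}; see also \cite{LY} for TAP accuracy in spherical linear models.
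\end{itemize}
The results in (d) are the closest to ours in method. To our knowledge, none of the above yields an exact solution of the square model \eqref{eqn:model} in polynomial time.

\medskip
We show that such a solution can be found for most instances. Let $m=n$, and let $\pi$ be the conditional law of the sign pattern of $x^*$ given $(A,B,c)$. We construct a procedure with polynomial expected cost whose output is a sign pattern with law $\hat\pi$ satisfying
\begin{equation}\label{eqn:introKL}
\E\,\KL(\pi\,\|\,\hat\pi)\le K\log n .
\end{equation}
A pattern can be checked by solving one linear system. Repeating the procedure therefore gives our main result, Theorem~\ref{thm:main}: \emph{for every $\varepsilon\in(0,1)$, an exact solution of the square model \eqref{eqn:model} is found with probability at least $1-\varepsilon$ in $n^{K/\varepsilon}$ operations.} The exponent depends on $\varepsilon$; we do not obtain a single polynomial bound with probability tending to one. An operation is an arithmetic operation or comparison on real numbers, an evaluation of $\exp$, $\log$ or the normal distribution function, or the drawing of a uniform or normal variable. We also prove that $\pi$ has expected entropy $S_*n+O(\log n)$ with $S_*>0$, so these equations are far from being uniquely solvable.

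\medskip
The proof has three ingredients. First, we reveal the signs of $x^*$ by random clocks that tend to ring earlier for larger entries. The undecided entries then remain Gaussian at a shrinking scale, and the problem keeps its form through $\log n$ scales. Second, we predict the clocks from a point at which the projection onto $C_1$ agrees with a smoothed projection onto $C_2$. This is a TAP equation, in the form associated with vector approximate message passing \cite{RSF}. We show that it can be solved in polynomial time, and that sums over the coordinates of the solution have their predicted means up to an additive \emph{constant}. The use of the Kac--Rice formula to locate such points follows \cite{AMS,FMM,MBB}; the constant error comes from an exact version of the formula for a random subspace. Third, we compare the total prediction loss with the entropy of $\pi$. This is the area argument of \cite{BMDK,MMU}, carried out with error $O(\log n)$.

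\medskip
The paper is organized as follows. Section~\ref{sec:smooth} introduces the smoothed projections. Section~\ref{sec:fixed} characterizes and computes the associated fixed points. Section~\ref{sec:complexity} presents the algorithm and its complexity analysis. Throughout, $K$ and $\kappa$ are large and small positive absolute constants that may change from line to line. We write $\varphi$ and $\Phi$ for the standard normal density and distribution function, $G$ and $g$ for independent standard normal vectors, $h$ for differential entropy and $\mathsf H$ for Shannon entropy.

\section{Smoothed projections onto the complementarity set}\label{sec:smooth}

In this section we study the two types of coordinates that occur in the algorithm, and we choose the amount of smoothing.

\subsection{Projection formulas}

For a random vector $Z$ and $v>0$, let $p_v$ be the density of $R=Z+\sqrt v\,G$. Put $\psi_v=-\nabla\log p_v$ and $J(v)=\E\|\psi_v(R)\|^2$. We use the classical identities
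\begin{gather}
v\psi_v(r)=r-\E[Z\mid R=r],\qquad v\nabla\psi_v(r)=I-\Cov(Z\mid R=r)/v,\label{eqn:tweedie}\\
\tfrac{d}{dv}h(R)=\tfrac12J,\qquad J=\E\tr\nabla\psi_v(R),\qquad J'=-\E\tr\big[(\nabla\psi_v(R))^2\big].\label{eqn:debruijn}
\end{gather}
If $Z\in\R^d$ and $\Cov Z\preceq tI$, then $d/(v+t)\le J(v)\le d/v$.

\begin{definition}
A \emph{free block} is $Z=(X_+,X_-)\in M$ with $X\sim N(0,1)$. A \emph{fixed block of scale $U\ge1$} is $Z=U\chi\in\R$, where $\chi$ has density $2t^2\varphi(t)$ on $(0,\infty)$.
\end{definition}

For a free block, $\E[Z\mid R=r]$ is a smoothed version of the projection $P_M(r)$. Write
\[
s=s(v)=\sqrt{\frac v{1+v}},\quad \rho=\frac r{\sqrt{v(1+v)}},\quad \Lambda(\rho)=e^{\rho^2/2}\Phi(\rho),\quad \Psi(\rho)=(1+\rho^2)\Phi(\rho)+\rho\varphi(\rho).
\]
Note that $\Psi(\rho)=\E(\rho+G)_+^2$. For a free block and for a fixed block of scale one, respectively, completing the square gives
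\begin{equation}\label{eqn:densities}
p_v(r)=\frac{s\,e^{-\|r\|^2/2v}}{2\pi v}\big(\Lambda(\rho_1)+\Lambda(\rho_2)\big),\qquad
p_v(r)=\frac{2s^3e^{-r^2/(2+2v)}}{\sqrt{2\pi v}}\,\Psi(\rho).
\end{equation}
Given $R=r$, the variable $t=Z/s$ has density proportional to $e^{\ip\rho t-\|t\|^2/2}$ on $M$ in the first case, and to $t^2e^{\rho t-t^2/2}$ on $(0,\infty)$ in the second. Its moments of order $k$ are $O((1+\|\rho\|)^k)$. Moreover,
\begin{equation}\label{eqn:Psi}
|(\log\Psi)'(\rho)|\le K\frac{1+\rho_-}{1+\rho_+},\qquad |(\log\Psi)^{(k)}(\rho)|\le\frac K{(1+\rho_+)^2}\quad(k=2,3,4).
\end{equation}
For $\rho\ge0$ this holds because $\Psi-(1+\rho^2)$ and its derivatives have Gaussian decay. For $\rho\le0$ it holds because the derivatives of $\log\Psi+\rho^2/2$ are cumulants of $t$, which are then bounded.

We set $\cE_2(v)=vJ(v)-1$ for a free block and $\cE_1(v)=vJ(v)$ for a fixed block of scale one. A fixed block of scale $U$ has $vJ(v)=\cE_1(v/U^2)$.

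\subsection{Estimates for a single block}

\begin{lemma}\label{lem:free}
For a free block, let $S(v)=h(X\mid R)-\frac12\log(2\pi ev)$. Then $S(0+)=0$ and $\cE_2=-2vS'$. The function $\cE_2/s$ has a negative limit at $0$ and a positive derivative on $(0,\frac18]$. On $[\frac18,\infty)$ we have $\cE_2>0$ and $\cE_2'>0$, and $\cE_2(v)\to1$ as $v\to\infty$.
\end{lemma}

\begin{proof}
Since $h(X\mid R)=h(X)-h(R)+\log(2\pi ev)$, the identity $\cE_2=-2vS'$ follows from \eqref{eqn:debruijn}. The limit at infinity follows from $2/(v+1)\le J\le2/v$.

We compare $R$ with the scalar observation $X+\sqrt vG$, given which $X$ has entropy $\frac12\log(2\pi es^2)$. Once the sign of $X$ is known, the two observations carry the same information. Hence only the conditional entropies of the sign differ. With $\Ent(p,q)=(p+q)\log(p+q)-p\log p-q\log q$, we obtain from \eqref{eqn:densities} that $S(v)=-\frac12\log(1+v)+s\,\E\,\Pi(a,b)$, where $a,b$ are independent $N(0,1/(1+v))$ and
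\[
\Pi(a,b)=\tfrac14\sum_{\pm,\pm}\Ent(\Lambda(\pm a),\Lambda(\pm b))-\tfrac12\Ent(\Lambda(a),\Lambda(-a))-\tfrac12\Ent(\Lambda(b),\Lambda(-b)).
\]
We claim that
\begin{equation}\label{eqn:Pi}
0<\Pi(a,b)\le\frac{ye^{y/2}}{2\pi}\qquad\text{whenever } y=\frac{a^2+b^2}2>0.
\end{equation}
By symmetry, let $a\ge b\ge0$. Then $4\Pi$ is the sum of the integrals of $\partial_p\partial_q\Ent=1/(p+q)$ over the rectangles $[\Lambda(-b),\Lambda(a)]\times[\Lambda(-a),\Lambda(b)]$ and $[\Lambda(b),\Lambda(a)]\times[\Lambda(-a),\Lambda(-b)]$. This proves positivity. Since $1/(p+q)\le\partial_p\partial_q(2\sqrt{pq})$, replacing $\Ent$ by $2\sqrt{pq}$ can only increase $\Pi$. Put $w_a=2\sqrt{\Phi(a)\Phi(-a)}\le1$ and $w=\sqrt{w_aw_b}$. The inequality of means and $w_a+w_b\le1+w^2$ give
\begin{align*}
\Pi&\le\tfrac12e^{y/2}\sqrt{(1+w_a)(1+w_b)}-\tfrac12\big(e^{a^2/2}w_a+e^{b^2/2}w_b\big)\\
&\le e^{y/2}\big(\tfrac34+\tfrac14w^2-w\big)\le-\tfrac12e^{y/2}\log w .
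\end{align*}
A centered square has smaller Gaussian measure than the centered disc of equal area, so $(2\Phi(a)-1)^2\le1-e^{-2a^2/\pi}$ (P\'olya's inequality). Thus $w\ge e^{-y/\pi}$, and \eqref{eqn:Pi} follows.

Passing to polar coordinates, we find a function $0<\varrho\le1$ such that, with $k=v+\frac12$,
\[
S(v)=-\tfrac12\log(1+v)+\frac{\sqrt{v(1+v)}}{2\pi}\int_0^\infty\varrho(y)\,ye^{-ky}\,dy .
\]
In particular $S(0+)=0$. Let $l=v(1+v)/k^2\in(0,1)$. Differentiating, and using $s'=1/(2s(1+v)^2)$, we get
\begin{align*}
\frac{\cE_2}s&=s-\frac1{\pi k}\int_0^\infty\varrho(x/k)\,xe^{-x}(1-lx)\,dx,\\
\frac{(\cE_2/s)'}{s'}&=1-\frac{8s}{\pi(1+s^2)^2}\int_0^\infty\varrho(x/k)\,xe^{-x}(1-3x+lx^2)\,dx .
\end{align*}
The first formula gives the negative limit at $0$. The integral in the second is at most $I(l)=\int_0^\infty xe^{-x}(1-3x+lx^2)_+dx$, which is convex and increasing in $l$. We have $I(0)\le\frac1{54}$. Using the primitive $-(x^3+x+1)e^{-x}$ and the roots $(3\pm\sqrt5)/2$, we find $I(1)=1.591\ldots<1.6$.

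If $v\le\frac18$, then $s\le\frac13$ and $l\le\frac9{25}$. So $I(l)<0.6$ by convexity, and $(\cE_2/s)'\ge0.49s'$.

If $v\ge\frac18$, then $l>\frac13$ and $ks\ge\frac5{24}$. Since $\int_0^\infty xe^{-x}(1-x/3)_+dx=(1+5e^{-3})/3<0.42$, we get $\cE_2/s^2>0.35$. Since $s/(1+s^2)^2\le3\sqrt3/16$, we also get $(\cE_2/s)'/s'>-0.33$. Hence $\cE_2'=ss'\,[\cE_2/s^2+(\cE_2/s)'/s']>0$.
\end{proof}

\begin{lemma}\label{lem:fixed}
We have $s^2\le\cE_1\le3s^2$ and $\cE_1'\ge0$, and $|\cE_1'|+v|\cE_1''|\le K$ for $v\le1$. For every $U\ge1$, the function $\cE_1(v/U^2)/s(v)$ is nondecreasing on $(0,\frac18]$.
\end{lemma}

\begin{proof}
Let $w=-(\log\Psi)''(\rho)$ and $y=v\psi_v'=s^2+(1-s^2)w$. The function $\Psi$ is log-concave and $1-w$ is the conditional variance of $t=Z/s$, so $0\le w\le1$. By \eqref{eqn:debruijn},
\[
\cE_1=\E y,\qquad v\cE_1'=\E\,y(1-y)\ge0 .
\]
Let $q=\E[t^{-2}\mid\rho]=\Phi(\rho)/\Psi(\rho)$. The conditional law of $t$ has Fisher information $1+2q$, so $1-w\ge1/(1+2q)$ by the Cram\'er--Rao inequality. Since $\E q=s^2\E\chi^{-2}=s^2$, we get $\E w\le2s^2$, and the bounds on $\cE_1$ follow. Also $w\le\frac12$ for $\rho\ge1$, because $q\le\frac12$ there.

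By \eqref{eqn:densities}, $\rho$ has density $\sqrt{2(1+v)/\pi}\,s^3\Psi(\rho)e^{-v\rho^2/2}$. The product $w\Psi$ is bounded by \eqref{eqn:Psi}, so differentiating $\E w$ under the integral gives the bounds on $\cE_1'$ and $\cE_1''$. The same density gives
\[
(1-s^2)\Prob(\rho<1)\le\sqrt{2/\pi}\,s^3\,\frac{4\Phi(1)+3\varphi(1)}3<1.1s^3 .
\]
For $s\le\frac13$ we conclude that
\[
\frac{2v\cE_1'}{1-s^2}-\cE_1=\E\,y(1-2w)\ge s^2(1-4s^2)-1.1s^3>0 .
\]
Thus $\cE_1'/\cE_1\ge1/(2v(1+v))=s'/s$ on $(0,\frac18]$. Applying this at $v/U^2$ proves the last claim.
\end{proof}

\subsection{Choice of the smoothing parameter}

\begin{lemma}\label{lem:zero}
There is $v_{\min}>0$ with the following property. Let $\varrho$ be a measure on $[1,\infty)$ with $\int U^{-2}d\varrho\le2$, and let $f(v)=\cE_2(v)+\int\cE_1(v/U^2)\,d\varrho(U)$. Then $f$ has exactly one zero, this zero lies in $[v_{\min},\frac18]$, and $f(\frac18)\ge\kappa$. Between the zero and any fixed $v_{\max}$, the derivative $f'$ has a positive lower bound independent of $\varrho$.
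\end{lemma}

\begin{proof}
For small $v$ we have $f(v)\le-\kappa\sqrt v+6v<0$. On $[\frac18,\infty)$ we have $f\ge\cE_2>0$ and $f'\ge\cE_2'>0$. On $(0,\frac18]$ we have $(f/s)'\ge(\cE_2/s)'>0$, and hence $f'\ge s(\cE_2/s)'$ wherever $f\ge0$.
\end{proof}

Taking $\varrho=0$ shows that $S$ increases up to the zero of $\cE_2$ and decreases afterwards. We define
\begin{equation}\label{eqn:Sstar}
S_*=\max_{v>0}S(v)>0 .
\end{equation}

\begin{definition}
An \emph{admissible vector} $z\in\R^d$ consists of independent blocks $z_i$, of which $D\ge D_0$ are free. The others are fixed, with scales satisfying $U_i\le D^2$ and $\sum U_i^{-2}\le2D$. We also require $d\le D^3$. Here $D_0$ is a large absolute constant. We write $D'=d-D\ge D$.
\end{definition}

From now on $\psi_v$ and $J$ refer to an admissible vector, so that
\[
\cE(v):=vJ(v)-D=D\cE_2(v)+\sum\cE_1(v/U_i^2).
\]
By Lemma~\ref{lem:zero}, the equation $\cE(v)=1$ has a unique solution $v_1\in[v_{\min},\frac18]$. For $v\ge v_1$ we set
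\[
\sigma^2=D/J(v),\qquad\theta^2=v-\sigma^2,\qquad\vartheta=\sigma^2/v=D/(D+\cE(v)),
\]
and we consider the following functions of $r$:
\[
\nu=\sigma\psi_v(r),\qquad Y=\sigma^2\nabla\psi_v(r),\qquad H=I-Y .
\]
By \eqref{eqn:tweedie},
\begin{equation}\label{eqn:Hlower}
H=(1-\vartheta)I+\vartheta\Cov(z\mid R=r)/v\succeq I/(D+1).
\end{equation}

\begin{proposition}\label{prop:stable}
Let $\alpha=\E\tr YH$ and $\beta=\E\ip\nu{H\nu}$, evaluated at $r=R$. There is $\kappa_0\in(0,\frac14]$ such that $\alpha,\beta\ge\kappa_0D$ for all $v\ge v_1$. Moreover, $\theta$ increases with $v$.
\end{proposition}

\begin{proof}
By \eqref{eqn:debruijn}, $\alpha=\sigma^2J+\sigma^4J'=(1-\vartheta)D+\vartheta^2v\cE'$. By \eqref{eqn:Hlower},
\[
\beta=(1-\vartheta)D+\vartheta^2\,\E\ip{\psi_v}{\Cov(z\mid R)\psi_v}.
\]
This settles the case $\vartheta\le0.9$. Otherwise $\cE_2(v)\le\cE(v)/D<\frac19$, so $v$ lies in a fixed compact interval. There $\cE'\ge\kappa D$ by Lemma~\ref{lem:zero}, and each free block contributes a positive continuous function of $v$ to the last expectation. Finally, $d\theta^2/dv=1+DJ'/J^2=\alpha/D$.
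\end{proof}

\section{Fixed points of the smoothed projections map}\label{sec:fixed}

Fix an admissible vector $z$ and a number $v_*\in[v_1,D]$, and put $\theta_*=\theta(v_*)$. Let $L$ be a uniformly distributed $D$-dimensional subspace of $\R^d$, and let $\eta,\eta'$ be standard normal vectors, with $z,L,\eta,\eta'$ independent. We are given $\eta'$ and the affine set $C=z+\theta_*\eta+L$. For $v\ge v_*$, put
\[
z^v=z+\theta_*\eta+\sqrt{\theta^2-\theta_*^2}\;\eta' .
\]
The set $z^v+L$ is then known, although $z^v$ is not. We study the equation
\begin{equation}\label{eqn:fixedpoint}
r=P_{z^v+L}(r)+\sigma^2\psi_v(r).
\end{equation}
It says that the projection of $r$ onto the affine set equals the relaxed smoothed projection $(1-\vartheta)r+\vartheta\,\E[z\mid R=r]$.

A quantity is called \emph{negligible} if it is $O(D^{-p})$ for every $p$, uniformly in all other parameters. The symbol $\tO$ hides a fixed power of $\log D$.

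\subsection{Change of variables}

Write $r=z^v+\sigma\xi$, regard $\nu,Y,H$ as functions of $\xi$, and let $\mu=\xi-\nu$. Then $\nabla\nu=Y$ and $\nabla\mu=H$ are block diagonal, and \eqref{eqn:fixedpoint} becomes
\begin{equation}\label{eqn:fixedpoint2}
P_{L^\perp}\xi-\nu(\xi)=0,\qquad\text{that is,}\qquad\mu\in L\ \text{ and }\ \nu\in L^\perp .
\end{equation}
We call the solutions of \eqref{eqn:fixedpoint2} \emph{fixed points}. Our aim is to show that one of them behaves like an independent standard normal vector $g$. At $\xi=g$, the vector $r$ has density $p_v$, and
\begin{equation}\label{eqn:bayes}
\nu=\E[g\mid r],\qquad\E[\mu\mid r]=0,\qquad\E[\mu\mu^\T\mid r]=H .
\end{equation}

For a free block, put $U_i=1$ and $\omega_i=\vartheta$. For a fixed block $z_i=U_i\chi_i$, put $s_i=s(v/U_i^2)$ and $\omega_i=\vartheta\min\{1,s_i^2(1+\chi_i^{-2})\}$. In both cases let
\[
\zeta_i=1+\|z_i\|/U_i+\|\eta_i\|+\|\eta_i'\|+\|\xi_i\| .
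\]

\begin{lemma}\label{lem:envelope}
For every block, $\|\nu_i\|^2+\sum_{k=1}^3\|\nabla^k\nu_i\|\le K\omega_i\zeta_i^4$. Moreover, $\sum\E\omega_i\le3D$, and at $\xi=g$ we have $\sum\E\,\omega_i\zeta_i^p=O(D)$ for every fixed $p$.
\end{lemma}

\begin{proof}
For a free block, $\|\rho\|\le\|r_i\|/\sqrt v\le K\zeta_i$. By \eqref{eqn:tweedie}, $\nabla^k\nu_i$ is $-\vartheta^{(k+1)/2}$ times a conditional cumulant of order $k+1$ of $Z/\sqrt v$, plus $\vartheta I$ if $k=1$. The moment bounds stated after \eqref{eqn:densities} give the first claim.

For a fixed block, \eqref{eqn:densities} gives
\[
\nu_i=\sqrt\vartheta\Big(\frac{s_ir_i}{\sqrt{U_i^2+v}}-\sqrt{1-s_i^2}\,(\log\Psi)'(\rho)\Big),\qquad
\rho=\frac{r_i\sqrt{1-s_i^2}}{\sqrt v}\ge\frac{\chi_i(1-s_i^2)}{s_i}-\zeta_i .
\]
Hence $\rho_-\le\zeta_i$, and $(1+\rho_+)^{-1}\le4\zeta_is_i/\chi_i$ when $s_i^2\le\frac12$. So $\vartheta(1+\rho_+)^{-2}\le K\omega_i\zeta_i^2$ in all cases, and the first claim follows from \eqref{eqn:Psi}.

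The remaining claims follow from $\E\chi^{-2}=1$ and $\vartheta\sum s_i^2\le\vartheta\sum\cE_1(v/U_i^2)\le\vartheta vJ=D$.
\end{proof}

In particular $\alpha,\beta=O(D)$. Except with negligible probability,
\begin{equation}\label{eqn:environment}
\|z_i\|/U_i,\ \|\eta_i\|,\ \|\eta_i'\|\le\log D\ \text{ for all } i,\qquad\sum\omega_i\le4D .
\end{equation}
Let $\delta=D^{-0.45}$. For $j=1,2$, let $\Omega_j$ be the set of all $\xi$ such that
\begin{gather*}
\|\xi\|_\infty<j\log D,\qquad\big|\|\mu\|^2/D'-1\big|<j\delta,\qquad\big|\|\nu\|^2/D-1\big|<j\delta,\\
\min\big\{\tr YH,\ \ip\mu{Y\mu},\ \ip\nu{H\nu}\big\}>\kappa_0D/(2j).
\end{gather*}
A fixed point is \emph{good} if it lies in $\Omega_1$ and $\|(P_{L^\perp}-Y)^{-1}\|\le D^{11}$. It is \emph{bad} if it lies in $\Omega_2$ and is not good.

We need a second change of variables. Assume \eqref{eqn:environment}, and let $(a,b)$ range over the square $\mathcal B=[1-3\delta,1+3\delta]^2$. On the cube $\|\xi\|_\infty\le3\log D$, the blockwise map
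\[
\xi\mapsto g=a\mu+b\nu
\]
moves each block by $\tO(\delta)$ and has Jacobian $I+\tO(\delta)$. We may therefore regard $\xi,\mu,\nu$ as functions of $(g,a,b)$ for $\|g\|_\infty\le2\log D+1$. Define
\begin{gather*}
\bar H=aH(aH+bY)^{-1},\qquad\bar Y=I-\bar H,\\
W=\ip\mu\nu,\qquad\Gamma=\ip\nu{\bar H\nu}\ip\mu{\bar Y\mu}+\ip\mu{\bar H\nu}^2 .
\end{gather*}
The $i$th block of $\bar Y-Y$ is $\tO(\delta\omega_i)$. Hence, on $\Omega_2$, each of $\tr\bar Y\bar H$, $\ip\mu{\bar Y\mu}$ and $\ip\nu{\bar H\nu}$ lies between $\kappa D$ and $\tO(D)$. For fixed $g$, implicit differentiation gives
\begin{equation}\label{eqn:differentials}
d\mu=-a^{-1}\bar H(\mu\,da+\nu\,db),\qquad d\nu=-b^{-1}\bar Y(\mu\,da+\nu\,db).
\end{equation}
Consequently, at the points of $\Omega_2$ where $W=0$,
\begin{equation}\label{eqn:radial}
(a\partial_a+b\partial_b)W=-\frac ab\ip\mu{\bar Y\mu}-\frac ba\ip\nu{\bar H\nu}\le-\kappa D .
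\end{equation}

\subsection{A random determinant}

For a symmetric matrix $Q$ and a subspace $L$, we write $Q|_L$ for the compression of $Q$ to $L$. We use the following form of Gordon's min--max inequality \cite{Gordon}. If $\mathcal K$ is a closed cone and $X$ is a standard Gaussian matrix with $k$ columns, then
\[
\E\min_{\|u\|=1}\dist(Xu,\mathcal K)\ge\E\dist(g,\mathcal K)-\sqrt k .
\]
(One compares $\ip y{Xu}+G-\ip yw$ with $\ip yg+\ip{g'}u-\ip yw$, minimizing over $u$ and $w\in\mathcal K$ and maximizing over unit vectors $y$.) The minimum on the left is $1$-Lipschitz in $X$. So if the right side equals $t>0$, the range of $X$ meets $\mathcal K\setminus\{0\}$ with probability at most $e^{-t^2/2}$.

\begin{lemma}\label{lem:det}
Let $k=D-1$, and let $L'$ be a uniformly distributed $k$-dimensional subspace of $\R^{d-2}$. Let $\tilde H\succ0$, and let $y_j$ be the eigenvalues of $\tilde Y=I-\tilde H$. Suppose that $\max|y_j|=\tO(1)$, $\sum|y_j|=\tO(D)$ and $\tilde\alpha:=\sum y_j(1-y_j)\ge\kappa D$. Put $\tilde Q=\tilde H^{-1}-I$ and
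\[
\Delta=\binom{d-2}k\det\tilde H\,\det(\tilde Q|_{L'}).
\]
\begin{itemize}
\item[(a)] We have $\E\Delta^2\le D^2$.
\item[(b)] If $|\tr\tilde Y-D|\le D^{0.6}$, then $\tilde Q|_{L'}\succeq D^{-4}I$ except with negligible probability.
\item[(c)] If in addition $\sum|y_j|(1+|y_j|)^2=O(D)$ and $x=(\tr\tilde Y-k)/\sqrt{\tilde\alpha}$, then, up to a negligible term,
\[
\E|\Delta|=\frac{\varphi(x)}{\sqrt{\tilde\alpha}}\Big(1+O\Big(\frac{1+|x|^3}{\sqrt D}\Big)\Big).
\]
\end{itemize}
\end{lemma}

\begin{proof}
Take $\tilde Y$ diagonal. Let $L'$ be the range of a Gaussian matrix $X$, and let $O=X(X^\T X)^{-1/2}$, which is independent of $X^\T X$. By the Cauchy--Binet formula,
\begin{equation}\label{eqn:binet}
\Delta=\binom{d-2}k\sum_{|S|=k}\pi_S\det(O_S)^2,\qquad\pi_S=\prod_{j\in S}y_j\prod_{j\notin S}(1-y_j).
\end{equation}

(a) Let $l=|S\setminus S'|$. Orthogonalizing the common rows first, we find
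\[
\E\det(X_S)^2\det(X_{S'})^2=l!^2\prod_{i=l+1}^ki(i+2)=k!\,(k+2)!\int_0^1t^l(1-t)\,dt .
\]
Also $\E\det(X^\T X)^2\ge(\E\det X^\T X)^2=k!^2\binom{d-2}k^2$. It therefore suffices to show that $|\sum_{S,S'}\pi_S\pi_{S'}t^l|\le1$ for $t\in[0,1]$. This sum is the coefficient of $u_1^ku_2^k$ in
\[
\prod_j\big[(1-y_j)^2+\sqrt t\,p_j(u_1+u_2)+y_j^2u_1u_2\big],\qquad p_j=y_j(1-y_j)\le\tfrac14 .
\]
Put $u_{1,2}=e^{\mathrm i(\phi\pm\phi')}$, $c_1=\cos\phi$ and $c_2=\sqrt t\cos\phi'$. The squared modulus of the $j$th factor is
\[
1-4p_j(1-c_1c_2)+4p_j^2(c_1-c_2)^2\le\big(1-2p_j(1-c_1c_2)\big)^2,
\]
and the quantity squared on the right is nonnegative. So the product has modulus at most $\exp(-2\tilde\alpha(1-c_1c_2))\le1$ on the torus, and the same bound holds for its coefficients.

(b) Let $\mathcal K=\{w:\ip w{\tilde Qw}\le D^{-4}\|w\|^2\}$ and $t=D^{-0.1}$. The matrix $I+(1+t)\tilde Q$ has eigenvalues $(1+ty_j)/(1-y_j)\ge1/\tO(1)$. Hence
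\begin{align*}
\E\dist(g,\mathcal K)^2&\ge\E\min_w\big\{\|g-w\|^2+(1+t)\ip w{(\tilde Q-D^{-4}I)w}\big\}\\
&=\sum_j\frac{(1+t)y_j}{1+ty_j}-o(1)=\tr\tilde Y+t\tilde\alpha+\tO(t^2D)\ge D+\kappa D^{0.9}.
\end{align*}
Since $\dist(g,\mathcal K)$ has variance at most one, its mean is at least $\sqrt k+\kappa D^{0.4}$. Now apply Gordon's inequality.

(c) By (a) and (b), $\E|\Delta|-\E\Delta$ is negligible. By \eqref{eqn:binet}, $\E\Delta=\sum_S\pi_S$. Thus, with $f(w)=e^{-kw}\prod_j(1-y_j+y_je^w)$,
\[
\E\Delta=\frac1{2\pi}\int_{-\pi}^\pi f(t+\mathrm i\phi)\,d\phi,\qquad\text{where we choose } t=-x/\sqrt{\tilde\alpha}=O(D^{-0.4}).
\]
For $w=t+\mathrm i\phi$ with $|\phi|\le D^{-0.35}$, Taylor's formula gives $\log f(w)=-x^2/2-\tilde\alpha\phi^2/2+O(D|w|^3)$. This range contributes the stated expression. For the other $\phi$, put $\hat y_j=y_je^t/(1-y_j+y_je^t)$. Then $\sum\hat y_j(1-\hat y_j)\ge\tilde\alpha/2$, and
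\[
\frac{|f(t+\mathrm i\phi)|^2}{f(t)^2}=\prod_j\big[1-2\hat y_j(1-\hat y_j)(1-\cos\phi)\big]\le e^{-\kappa D^{0.3}}.
\]
Their contribution is therefore negligible.
\end{proof}

We now describe the matrix to which this lemma is applied. Assume \eqref{eqn:environment}, and let $\xi\in\Omega_2$, $W=0$ and $(a,b)\in\mathcal B$. Put $\mathcal V=\{\mu,\nu\}^\perp$ and
\[
H_1=\bar H-\frac{\bar H\nu\nu^\T\bar H}{\ip\nu{\bar H\nu}},\qquad
\gamma=\|\mu\|^2-\ip\mu{H_1\mu}=\frac\Gamma{\ip\nu{\bar H\nu}}>0,\qquad
H_2=H_1+\frac{H_1\mu\mu^\T H_1}\gamma .
\]
We take $\tilde H=H_2|_{\mathcal V}$ and write
\[
\varpi=\frac{\|\bar Y\mu\|^2}{\ip\mu{\bar Y\mu}}+\frac{\|\bar H\nu\|^2}{\ip\nu{\bar H\nu}}=\tO(1),\qquad Q=YH^{-1}=\frac ab(\bar H^{-1}-I).
\]

\begin{lemma}\label{lem:schur}
We have $\tr\tilde Y=\tr\bar Y+O(1+\varpi)$, and $\tr f(\tilde Y)=\tr f(\bar Y)+\tO(1)$ for $f(y)=y(1-y)$ and $f(y)=|y|(1+|y|)^2$. The matrix $\tilde H$ satisfies the standing hypotheses of Lemma~\ref{lem:det}. If $L=\R\mu\oplus L'$ with $L'\subseteq\mathcal V$, then
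\begin{equation}\label{eqn:schur}
\det(Q|_L)=\Big(\frac ab\Big)^D\binom{d-2}{D-1}^{-1}\frac{\Gamma\,\Delta}{\|\mu\|^2\|\nu\|^2\det\bar H}.
\end{equation}
If moreover $\tilde Q|_{L'}\succeq D^{-4}I$, then $\|(P_{L^\perp}-Y)^{-1}\|\le D^{11}$.
\end{lemma}

\begin{proof}
We have $\|P_{\mathcal V}H_1\mu\|^2\le\|H_1\mu-\mu\|^2\le2\varpi\gamma$. So $\tilde H$ differs from $\bar H|_{\mathcal V}$ by two rank-one matrices of norm at most $2\varpi$. Since $H_1\nu=0$ and $0\le\ip\mu{H_1\mu}\le\|\mu\|^2$, the first estimate follows. The second follows from the interlacing of eigenvalues.

On $\nu^\perp$, the matrix $H_1$ is the inverse of $\bar H^{-1}|_{\nu^\perp}$. By the Sherman--Morrison formula, $H_2\succ0$ is the inverse of $(\bar H^{-1}-I)|_{\nu^\perp}+P_{\mathcal V}$. Hence $\tilde H\succ0$, and the standing hypotheses hold. It also follows that the form $q(w)=\ip w{(\bar H^{-1}-I)w}$ is positive at $\mu$, and that $\tilde Q$ is its Schur complement on $\mathcal V$ with respect to $\mu$. Thus
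\[
\det(Q|_L)=\Big(\frac ab\Big)^D\frac{q(\mu)}{\|\mu\|^2}\det(\tilde Q|_{L'}),\qquad
\frac{q(\mu)}{\|\mu\|^2\det\tilde H}=\frac1{\det(H_2|_{\nu^\perp})}=\frac{\ip\nu{\bar H\nu}}{\|\nu\|^2\det\bar H}\cdot\frac\gamma{\|\mu\|^2},
\]
which proves \eqref{eqn:schur}.

For the last claim, let $w\in L$ have component $w'$ in $L'$. Then $q(w)\ge D^{-4}\|w'\|^2$ and $q(w)+\|w'\|^2\ge\|w\|^2/\|H_2\|\ge D^{-3}\|w\|^2$. So $Q|_L\succeq D^{-8}I$. Suppose that $(P_{L^\perp}-Y)u=f$, and put $w=P_Lu$. Then $u=H^{-1}(w+f)$ and $Q|_Lw=-P_LH^{-1}f$. By \eqref{eqn:Hlower}, $\|u\|\le D^{11}\|f\|$.
\end{proof}

\subsection{Characterization of fixed points}

The next lemma expresses a sum over fixed points exactly as a Gaussian integral. We write $\delta_0$ for the Dirac measure and $\chi_k$ for a chi variable with $k$ degrees of freedom. Let
\[
p(\xi)=\Prob\big((\chi_{D'+1}/\|\mu\|,\ \chi_{D+1}/\|\nu\|)\in\mathcal B\big),
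\]
with independent chi variables. On $\Omega_2$, the quantity $1-p(\xi)$ is negligible.

\begin{lemma}[Kac--Rice formula]\label{lem:KR}
Fix $z,\eta,\eta'$ satisfying \eqref{eqn:environment}. For every measurable $f\ge0$,
\begin{equation}\label{eqn:KR}
\E_L\sum_{\xi}p(\xi)f(\xi,L)=2\,\E_g\int_{\mathcal B}\mathbf 1_{\Omega_2}(\xi)\,\delta_0(W)\,\Gamma\;\E_{L'}\big[|\Delta|\,f(\xi,\R\mu\oplus L')\big]\,da\,db .
\end{equation}
The sum is over the fixed points in $\Omega_2$. On the right, $\xi=\xi(g,a,b)$, and $L'$ is a uniformly distributed $(D-1)$-dimensional subspace of $\mathcal V$.
\end{lemma}

\begin{proof}
By \eqref{eqn:Hlower} we may use $\mu$ as a coordinate, and then $\nu$ has derivative $Q$. Fixed points are the zeros of $\mu\mapsto P_L\nu$ on $L$. By \eqref{eqn:radial}, the equation $W=0$ defines a smooth hypersurface in $\Omega_2$. The pairs $(\xi,L)$ satisfying \eqref{eqn:fixedpoint2} therefore form a manifold of dimension $d-1+(D-1)(D'-1)=DD'$, which is the dimension of the Grassmannian. By Sard's theorem, almost surely all zeros in $\Omega_2$ are nondegenerate. The area formula then writes the sum as $\int_L\delta_0(P_L\nu)\,|\det(Q|_L)|\,pf\,d\mu$, restricted to $\Omega_2$.

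Let $\varsigma_k$ be the area of the unit sphere in $\R^k$. In polar coordinates,
\[
\E_L\int_L(\cdot)\,d\mu=\frac{\varsigma_D}{\varsigma_d}\int_{\R^d}\|\mu\|^{-D'}\,\E_L[\,\cdot\mid\mu\in L]\,d\mu .
\]
Given $\mu\in L$, write $L=\R\mu\oplus L'$. The component of $\nu$ along $\mu$ contributes the factor $\|\mu\|\delta_0(W)$. When $W=0$, the coordinates of $\nu$ in a random orthonormal frame of $L'$ have density $(\varsigma_{D'}/\varsigma_{d-1})\|\nu\|^{1-D}$ at zero. Given that they vanish, $L'$ is uniform in $\mathcal V$. So the left side of \eqref{eqn:KR} equals
\[
\frac{\varsigma_D\varsigma_{D'}}{\varsigma_d\varsigma_{d-1}}\int_{\Omega_2}\delta_0(W)\,\|\mu\|^{1-D'}\|\nu\|^{1-D}\,\E_{L'}\big[|\det(Q|_L)|\,f\big]\,p\,d\mu .
\]
Let $I_k=\int_0^\infty t^{k-1}e^{-t^2/2}dt$. When $W=0$ we have $\|g\|^2=a^2\|\mu\|^2+b^2\|\nu\|^2$, and so
\[
p=\frac{\|\mu\|^{D'+1}\|\nu\|^{D+1}}{I_{D'+1}I_{D+1}}\int_{\mathcal B}a^{D'}b^De^{-\|g\|^2/2}\,da\,db .
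\]
Insert this and \eqref{eqn:schur}, and substitute $d\mu=a^{-d}\det\bar H\,dg$. The factor $\det\bar H$ and all powers of $a$, $b$, $\|\mu\|$ and $\|\nu\|$ cancel. Since $\varsigma_kI_k=(2\pi)^{k/2}$ and $I_kI_{k+1}=\sqrt{\pi/2}\,(k-1)!$, the remaining constant is $2(2\pi)^{-d/2}$.
\end{proof}

A \emph{test function} is a sum $F(\xi)=\sum f_i(z_i,\eta_i,\xi_i)$ over the free blocks, where the $f_i$ are $C^2$ in $\xi_i$. We require the $f_i$ and their first two derivatives in $\xi_i$ to be bounded by a fixed polynomial in $\|z_i\|+\|\eta_i\|+\|\xi_i\|$. Constants may depend on this polynomial. We write $\bar F=\E F(g)$.

\begin{proposition}\label{prop:count}
Let $v\ge v_*$. Let $\mathcal A$ be an event determined by $(z,\eta,\eta')$, with negligible complement, on which \eqref{eqn:environment} holds.
\begin{itemize}
\item[(a)] The expected number of bad fixed points on $\mathcal A$ is negligible.
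\item[(b)] For every test function, $\E\big[\mathbf 1_{\mathcal A}\sum_\xi(F(\xi)-\bar F)\big]=O(1)$, where the sum is over the fixed points in $\Omega_2$.
\end{itemize}
\end{proposition}

\begin{proof}
\emph{Step 1: a crude bound.} In \eqref{eqn:KR} we have $\Gamma\,\E|\Delta|\le D^K$ by Lemma~\ref{lem:det}(a). Fix $g$ and follow a ray from the origin of the $(a,b)$-plane. By \eqref{eqn:radial}, $W$ has derivative at most $-\kappa D$ at each zero with $\xi\in\Omega_2$, while its second derivative is bounded by $D^K$. Hence there are at most $D^K$ such zeros, and the integral over $\mathcal B$ in \eqref{eqn:KR} is at most $D^K\sup f$. We may therefore replace $p$ by $1$ and discard any negligible event determined by $(z,\eta,\eta',g)$.

\smallskip
\emph{Step 2: expansion in $(a,b)$.} For fixed $(z,\eta,\eta',g)$, consider the functions
\begin{equation}\label{eqn:stats}
\begin{gathered}
aW=\ip g\nu-b\|\nu\|^2,\qquad\Theta=\tr\bar Y,\qquad F,\qquad\|\nu\|^2,\\
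\tr\bar Y\bar H,\qquad\ip\mu{\bar Y\mu},\qquad\ip\nu{\bar H\nu},\qquad\ip\mu{\bar Y\nu}.
\end{gathered}
\end{equation}
Each is a sum of independent terms indexed by the blocks. At $(a,b)=(1,1)$ we have $\xi=g$, and by \eqref{eqn:bayes} their means are $0,D,\bar F,D,\alpha,\alpha,\beta,0$, respectively.

By \eqref{eqn:differentials} and \eqref{eqn:bayes}, the mean gradient of $aW$ at $(1,1)$ is $(-\alpha,-\beta)$. Since $\Theta=b\operatorname{div}_g\nu$, Gaussian integration by parts gives $\E\partial_a\Theta=-\E\ip g{Y\mu}=-\alpha$ and $\E\partial_b\Theta=D-\E\ip g{Y\nu}=\beta$. The mean Jacobian of $(aW,\Theta)$ is thus
\[
\mathcal J=\begin{bmatrix}-\alpha&-\beta\\-\alpha&\beta\end{bmatrix},\qquad|\det\mathcal J|=2\alpha\beta,\qquad\|\mathcal J^{-1}\|=O(1/D).
\]

Let $Z_i=K\omega_i\zeta_i^K$ for fixed blocks and $Z_i=K\zeta_i^K$ for free blocks, with $\zeta_i$ evaluated at $g$. By Lemma~\ref{lem:envelope}, $\sum\E Z_i^p=O(D)$ for every fixed $p\ge1$. At $(1,1)$, the square of the $i$th term of each function in \eqref{eqn:stats} is at most $Z_i$, and its first derivatives are bounded by $Z_i$. Indeed, apart from $F$, each differentiated term contains either two factors $\nu_i$ or a derivative of $\nu_i$.

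By Rosenthal's inequality, there is a random variable $\Xi\ge1$, with each moment bounded, having the following properties. The values and gradients of \eqref{eqn:stats} at $(1,1)$, as well as $\sum Z_i$, are within $\Xi\sqrt D$ of their means, and $|\|g\|^2-d|\le\Xi\sqrt d$. By Step 1 we may assume that $\Xi\le D^{0.01}$ and $\|g\|_\infty\le\frac12\log D$. Then $\|\xi_i-g_i\|\le1$ throughout $\mathcal B$. So the second derivatives of \eqref{eqn:stats} are $O(\sum Z_i)=O(D)$ there. Likewise $\varpi=O(1)$ and $\tr|\bar Y|(I+|\bar Y|)^2=O(D)$.

\smallskip
\emph{Step 3: the curve $W=0$.} On $\mathcal B$, the map $(a,b)\mapsto(aW,\Theta)$ has Jacobian $\mathcal J+o(D)$. It is therefore a diffeomorphism, and its image contains a disc of radius $\kappa D^{0.55}$ about $(0,D)$. Parametrize the set $W=0$ by $x=(\Theta-D)/\sqrt\alpha$. The range of $x$ contains $[-D^{0.02},D^{0.02}]$, and $x=O(D^{0.05})$.

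Put $y=\Xi+|x|$. On the curve, $|a-1|+|b-1|=O(y/\sqrt D)$. So each function in \eqref{eqn:stats} is within $O(y\sqrt D)$ of the mean listed in Step 2, and
\[
\|\mu\|^2=(\|g\|^2-b^2\|\nu\|^2)/a^2=D'\big(1+O(y/\sqrt D)\big).
\]
In particular $\xi\in\Omega_1$ when $|x|\le D^{0.02}$. Up to factors $1+O(y/\sqrt D)$, we have $\Gamma=\alpha\beta$, and the Jacobian determinant has modulus $2\alpha\beta$. By Lemma~\ref{lem:schur}, $\tr\tilde Y=\Theta+O(1)$ and $\tilde\alpha=\alpha+O(y\sqrt D)$. Lemma~\ref{lem:det}(c) now gives, on $\Omega_2$ and up to a negligible term,
\begin{equation}\label{eqn:weight}
2\,\delta_0(W)\,\Gamma\,\E|\Delta|\,da\,db=\varphi(x)\big(1+O(y^3/\sqrt D)\big)\,dx .
\end{equation}
Thus the range $|x|>D^{0.02}$ contributes negligibly. In the remaining range, by Lemma~\ref{lem:schur}, a fixed point can be bad only on the exceptional event of Lemma~\ref{lem:det}(b). Lemma~\ref{lem:det}(a) and the Cauchy--Schwarz inequality prove (a).

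\smallskip
\emph{Step 4: cancellation.} By Taylor's formula, on the curve,
\[
(a-1,\,b-1)^\T=\mathcal J^{-1}\big(-W(1,1),\ x\sqrt\alpha+D-\Theta(1,1)\big)^\T+O(y^2/D).
\]
Expanding $F$ in the same way gives $F-\bar F=F_0+kx+O(y^2)$. Here $k=O(\sqrt D)$ is deterministic, and $F_0$ is a linear combination of $F(g)-\bar F$, $W(1,1)$ and $\Theta(1,1)-D$ with bounded deterministic coefficients. So $\E F_0=0$ and $F_0=O(\Xi\sqrt D)$. Integrating against \eqref{eqn:weight} over $|x|\le D^{0.02}$ yields $F_0+O(\Xi^4)$. Taking expectations proves (b).
\end{proof}

\subsection{Computation of the fixed point}

\begin{theorem}\label{thm:fixed}
Given the scales $U_i$, the number $v_*$, the set $C$ and the vector $\eta'$, one can compute in $D^K$ operations a vector $\hat r=z+\theta_*\eta+\sigma(v_*)\hat\xi$ with the following property. There is an event $\mathcal G$, with negligible complement, on which \eqref{eqn:environment} holds, $\|\hat\xi\|_\infty\le2\log D$, and $\hat\xi$ satisfies \eqref{eqn:fixedpoint2} at $v_*$ up to an error $D^{-15}$. For every test function,
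\[
\E\big[F(\hat\xi)\mathbf 1_{\mathcal G}\big]=\E F(g)+O(1).
\]
\end{theorem}

\begin{proof}
We follow the fixed point as $v$ decreases to $v_*$. Assume the coordinate bounds in \eqref{eqn:environment}, and measure functions of $\xi$ in the $C^1$ norm on the cube $\|\xi\|_\infty\le3\log D$.

Since $d/(v+D^4)\le J\le d/v$, formula \eqref{eqn:tweedie} shows that $\nu$ is within $D^K/\sqrt v$ of the affine map
\[
\nu^\infty(\xi)=\big(D\xi+\sqrt{DD'}\,\eta'\big)/d .
\]
For this map, the Jacobian of \eqref{eqn:fixedpoint2} has an inverse of norm at most $D^2$, and the unique fixed point is
\[
\xi^\infty=-\sqrt{D'/D}\,P_L\eta'+\sqrt{D/D'}\,P_{L^\perp}\eta' .
\]
Its law is rotation invariant, with $\|\mu\|^2\sim(D'/D)\chi_D^2$ and $\|\nu\|^2\sim(D/D')\chi_{D'}^2$. Hence $\xi^\infty$ lies in the set $\Omega_1$ defined by $\nu^\infty$, except with negligible probability.

Choose $v^{(1)}=D^K$ so large that $\nu$ is within $D^{-40}$ of $\nu^\infty$. On $[v_*,v^{(1)}]$, the quantities $\sigma$, $z^v$ and $\nu$ are $\frac12$-H\"older in $v$ with constants polynomial in $D$, and $\sigma\ge\kappa$. So there is a grid $v^{(1)}>v^{(2)}>\dots>v^{(l)}=v_*$ of polynomial size along which they change by at most $D^{-40}$ per step. Let $\mathcal A$ be the event that \eqref{eqn:environment} holds at every grid point.

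On $\mathcal A$ we have $\|\nabla^2\nu\|=\tO(1)$ on the cube. Let $\xi$ be a good fixed point at a grid point. On the ball of radius $D^{-13}$ about $\xi$, the Jacobian of \eqref{eqn:fixedpoint2} at this or an adjacent grid point differs by at most $D^{-12}$ from the original Jacobian at $\xi$. By the contraction principle, each of these equations has exactly one solution in the ball. That solution is within $2D^{-29}$ of $\xi$, and hence lies in the corresponding set $\Omega_2$. In particular, distinct good fixed points have distinct continuations.

Let $n_j$ be the number of fixed points in $\Omega_2$ at $v^{(j)}$, and let $b_j$ be the number of bad ones. At $v^{(1)}$ the map in \eqref{eqn:fixedpoint2} is injective on the cube, so $n_1\le1$. Continuing good points backwards gives $n_{j+1}\le n_j+b_{j+1}$. Thus
\begin{equation}\label{eqn:countbound}
n_l\le1+\textstyle\sum_jb_j\qquad\text{on }\mathcal A .
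\end{equation}
Let $\mathcal G$ be the event that $\mathcal A$ holds, $\xi^\infty\in\Omega_1$, and all $b_j$ vanish. Its complement is negligible by Proposition~\ref{prop:count}(a). On $\mathcal G$, continuing forwards from $\xi^\infty$ shows that each grid point has exactly one fixed point in $\Omega_2$, and that this point is good.

The procedure starts at $v^{(1)}$ from the known vector $r=\theta\eta'+\sigma\xi^\infty$ and takes one Newton step for \eqref{eqn:fixedpoint} at each grid point. It returns $0$ if a Jacobian is singular. Newton's method is affine invariant, so we may measure errors in the variable $\xi$. On $\mathcal G$, an error at most $D^{-20}$ becomes at most $2D^{-20}$ on moving to the next grid point, and at most $4D^{-28}$ after the Newton step. So $\hat\xi$ is within $D^{-20}$ of the fixed point at $v_*$.

This leaves room for errors $D^{-K}$ in the parameters. The values of $J$ are sums of explicit integrals in at most two variables, with Gaussian tails. They can be found to this accuracy by Riemann sums in polynomial time, and $v_1$ can then be found by bisection.

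Finally, \eqref{eqn:countbound} shows that $\E[n_l\mathbf 1_{\mathcal A\setminus\mathcal G}]$ is negligible. The last claim now follows from Proposition~\ref{prop:count}(b).
\end{proof}

\section{Complexity analysis}\label{sec:complexity}

We return to the model \eqref{eqn:model} with $m=n$. The entries of $T$ are then independent $N(0,2)$ variables. Let $\tau^*\in\{\pm1\}^n$ be the sign pattern of $x^*$.

\subsection{The algorithm}

We first describe the process that the algorithm imitates. Given $x^*$, attach to each index $i$ an independent clock that rings once, with hazard rate $(x_i^*e^t)^2$ at time $t\ge0$. When it rings, at time $t_i$, the sign $\tau_i^*$ is announced and $i$ becomes \emph{decided}. The \emph{state} at time $t$ is the list of decided indices, with their times and signs.

Put $N=ne^{-t}$, and let $D$ be the number of undecided indices. For a decided index put $U_i=e^{t-t_i}$, and call the index \emph{retained} if $U_i\le N$. From $C_1$ we form an affine set $C^t$ as follows. For each decided index, we require the coordinate excluded by its sign to vanish. We keep both coordinates of each undecided index and the remaining coordinate of each retained index, and delete all others. Finally, we multiply by $e^t$. Let $z$ be the image of $(x_+^*,x_-^*)$ under the last two operations, and write $C^t=z+L$.

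\begin{lemma}\label{lem:state}
The times $t_i$ are independent standard exponential variables. Given the state at time $t$, the vector $z$ consists of independent blocks: $D$ free blocks, and a fixed block of scale $U_i$ for each retained index. The subspace $L$ is uniformly distributed of dimension $D$ and is independent of $z$.
\end{lemma}

\begin{proof}
Given $x_i^*=x$, the clock survives to time $t$ with probability $\exp(-x^2(e^{2t}-1)/2)$. Multiplying by $\varphi(x)$ gives $\varphi(xe^t)$. Hence the joint density of $(x_i^*,t_i)$ is $(xe^t)^2\varphi(xe^t)$. These two formulas prove the first two claims.

The matrix $T$ is independent of $x^*$ and of the clocks. The kernel of its $n+D$ columns that are not excluded has the law of the range of an $(n+D)\times D$ Gaussian matrix. Deleting coordinates amounts to deleting rows of that matrix.
\end{proof}

Let $N_0$ be a large constant and $t_0=\log(n/N_0)$. A state is \emph{regular} if $t\le t_0$, $N/2\le D\le2N$, and its numbers of blocks and its scales are those of an admissible vector. For a free block $Z=(Z_+,Z_-)$, let
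\[
\lambda_\pm^v(r)=\E[Z_\pm^2\mid R=r].
\]
Explicitly, $\lambda_+^v(r)=s^2e^{\rho_1^2/2}\Psi(\rho_1)/(\Lambda(\rho_1)+\Lambda(\rho_2))$, and similarly for $\lambda_-^v$.

\begin{algo}[one run]\label{alg}
Draw standard normal vectors $\eta,\eta'\in\R^{2n}$; below they are restricted to the coordinates of $C^t$. Start at $t=0$ with all indices undecided.
\begin{description}
\item[Step 1.] Define rates as functions of $t$ and the current state. If the state is not regular, let $\hat\lambda_{i,\pm}=\frac12$. Otherwise apply Theorem~\ref{thm:fixed} with $v_*=v_1$ and $C=C^t+\theta_*\eta$, and let $\hat\lambda_{i,\pm}$ be the point of $[D^{-2},D]$ nearest to $\lambda_\pm^{v_1}(\hat r_i)$.
\item[Step 2.] Let each undecided index $i$ receive the sign $\tau_i=\pm1$ at rate $\hat\lambda_{i,\pm}$, until all indices are decided.
\item[Step 3.] Solve $(A+B\diag\tau)x=c$. Accept $x$ if $\tau_ix_i\ge0$ for all $i$.
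\end{description}
\end{algo}

An accepted vector solves \eqref{eqn:AVE} exactly. The total rate is at most $2n^2$. So up to time $t_0$, Step 2 can be simulated exactly by thinning a Poisson process of rate $2n^2$, with the rates evaluated only at its points. After $t_0$, the remaining signs are fair coin flips. One run therefore has expected cost at most $n^K$.

\subsection{The cost of predicting the signs}

Let $\ell(p,q)=p\log(p/q)-p+q$. We use the likelihood formula for point processes \cite[Chapter~VI]{Bremaud}: if two processes of the above kind have rates $\lambda_{i,\pm}$ and $\hat\lambda_{i,\pm}>0$, then the KL divergence of the first law from the second is
\begin{equation}\label{eqn:girsanov}
\E\int\sum_{i\text{ undecided}}\ \sum_\pm\ell(\lambda_{i,\pm},\hat\lambda_{i,\pm})\,dt,
\end{equation}
with the expectation taken under the first law. For a free block, define the smooth function
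\[
\mathcal L(v)=\E\sum_\pm\ell\big(Z_\pm^2,\lambda_\pm^v(R)\big).
\]
Let $\bar v_t$ be the zero of
\[
\bar\cE_t(v)=\cE_2(v)+\int_1^{e^t}\cE_1(v/U^2)\,dU .
\]
By Lemma~\ref{lem:zero}, it is unique, it lies in $[v_{\min},\frac18]$, and $\bar\cE_t'(\bar v_t)\ge\kappa$. In particular it is a $C^1$ function of $t$.

\begin{lemma}\label{lem:area}
We have $\int_0^\infty e^{-t}\mathcal L(\bar v_t)\,dt=S_*$.
\end{lemma}

\begin{proof}
Consider one coordinate $X$, its state $\mathcal F_t$, and $R=(X_+,X_-)+\sqrt vG$. Let $u=e^{-t}$ and $S_1(v)=h(\chi)-h(\chi+\sqrt vG)$. Then $S_1'=-\cE_1/(2v)$ and $|S_1(v)|\le3v/2$. By Lemma~\ref{lem:state} and scaling,
\[
f(t,v):=h(X\mid R,\mathcal F_t)-\tfrac12\log(2\pi ev)=uS(v/u^2)+\int_u^1S_1(v/y^2)\,dy .
\]
Hence $\partial_vf=-u\bar\cE_t(v/u^2)/(2v)$.

Next, $f(0,v)-f(t,v)$ is the mutual information between $X$ and $\mathcal F_t$ given $R$. Apply \eqref{eqn:girsanov} to the clock given $X$ and the clock given $R$. This yields $\partial_tf=-u\mathcal L(v/u^2)$.

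Along the curve $v=u^2\bar v_t$, the total derivative of $f$ is therefore $-u\mathcal L(\bar v_t)$. On this curve $f=O(u)$, and at $t=0$ we have $f=S(\bar v_0)=S_*$.
\end{proof}

\begin{proposition}\label{prop:loss}
Let $\hat\pi$ be the law of the pattern $\tau$ produced by Algorithm~\ref{alg}, given $(A,B,c)$. Then
\[
\E\log\frac1{\hat\pi(\tau^*)}\le S_*n+K\log n .
\]
\end{proposition}

\begin{proof}
Fix $A,B,x^*,\eta,\eta'$. The true clock process ends with $\tau^*$ almost surely. By data processing, minus the logarithm of the probability that the algorithm ends with $\tau^*$ is at most \eqref{eqn:girsanov}, with $\lambda_{i,\pm}=z_{i,\pm}^2$. Averaging and using Jensen's inequality in $(\eta,\eta')$, we get
\[
\E\log\frac1{\hat\pi(\tau^*)}\le\int_0^\infty\E\,\mathcal R_t\,dt,\qquad
\mathcal R_t=\sum_{i\text{ undecided}}\ \sum_\pm\ell(z_{i,\pm}^2,\hat\lambda_{i,\pm}),
\]
where the state is that of the true process. Given a state that is not regular, $\mathcal R_t$ has mean $O(D)$. So the times $t>t_0$ contribute $O(1)$.

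Given a regular state, Theorem~\ref{thm:fixed} applies by Lemma~\ref{lem:state}. The function
\[
F(\xi)=\sum_{i}\sum_\pm\ell\big(z_{i,\pm}^2,\lambda_\pm^{v_1}(z_i+\theta_*\eta_i+\sigma\xi_i)\big)
\]
is a test function, because $\lambda_\pm^v$, $\log\lambda_\pm^v$ and their derivatives grow polynomially, uniformly in $v\in[v_{\min},\frac18]$. Its mean at $g$ is $D\mathcal L(v_1)$. On $\mathcal G$ the upper cutoff $D$ is inactive, and the lower cutoff increases each term by at most $D^{-2}$, since $\partial_q\ell\le1$. Off $\mathcal G$, the cutoffs give $\mathcal R_t\le D^K(1+\|z\|^4)$. Hence the conditional mean of $\mathcal R_t$ is at most $D\mathcal L(v_1)+K$.

It remains to average over the state for $t\le t_0$. The numbers $U_i=e^{t-t_i}$, $1\le i\le n$, are independent and uniform on $(0,e^t)$, and $i$ is undecided when $U_i<1$. By Bernstein's inequality, the state is regular except with probability $O(N^{-p})$ for every $p$.

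By Lemma~\ref{lem:fixed}, the quantities $D$, $\cE(\bar v_t)$ and $\cE'(\bar v_t)$ are sums of independent terms bounded by $K\min(1,U_i^{-2})$. Omitting the indices with $U_i>N$ changes the means by $O(N\int_N^\infty U^{-2}dU)=O(1)$. So the means are $N$, $O(1)$ and $N\bar\cE_t'(\bar v_t)+O(1)$, respectively. The deviations from the means are at most $\Xi\sqrt N$, where $\Xi\ge1$ has each moment bounded. In a regular state we also have $\cE''=O(N)$ on $[v_{\min}/2,1]$. If in addition $\Xi\le N^{0.1}$, then Taylor's formula and the uniqueness of $v_1$ give
\[
v_1-\bar v_t=-\frac{\cE(\bar v_t)}{N\bar\cE_t'(\bar v_t)}+O\Big(\frac{\Xi^2}N\Big),\qquad
D\mathcal L(v_1)=D\mathcal L(\bar v_t)-\frac{\mathcal L'(\bar v_t)}{\bar\cE_t'(\bar v_t)}\,\cE(\bar v_t)+O(\Xi^2).
\]
Therefore $\E\mathcal R_t\le N\mathcal L(\bar v_t)+K$. Integrating over $[0,t_0]$ and using Lemma~\ref{lem:area} completes the proof.
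\end{proof}

\subsection{The entropy of the solution}

We now show that no predictor of $\tau^*$ can do much better. The proof uses Theorem~\ref{thm:fixed} again, this time with $v_*>v_1$.

\begin{proposition}\label{prop:entropy}
We have $\mathsf H(\tau^*\mid A,B,c)\ge S_*n-K\log n$.
\end{proposition}

\begin{proof}
We may assume that $n$ is large. Let $z=(x_+^*,x_-^*)$ and $L=\Ker T$, so that $D=n$ and $d=2n$. Put $O=(TT^\T)^{-1/2}T$, and let $O_\tau$ be the square submatrix of $O$ selected by $\tau$. Write $h_\theta=h(O(z+\theta\eta)\mid T)$. Given $T$, the map $x^*\mapsto Oz$ is linear and invertible on each orthant. The change of variables formula gives
\begin{equation}\label{eqn:entropy}
\mathsf H(\tau^*\mid A,B,c)=h(x^*)+\E\log|\det O_{\tau^*}|-h_0 .
\end{equation}
Since $\E\log\chi_k^2=\log k+O(1/k)$,
\begin{equation}\label{eqn:logdet}
\E\log|\det O_{\tau^*}|=\frac12\sum_{k=1}^n\big(\E\log\chi_k^2-\E\log\chi_{n+k}^2\big)=-n\log2+O(\log n).
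\end{equation}

We need an upper bound on $h_0$. By \eqref{eqn:debruijn}, $dh_\theta/d\theta^2=\frac12J_T$, where
\[
J_T=\E\big\|\E[O\eta/\theta\mid T,O(z+\theta\eta)]\big\|^2\ge\E\big[2\ip{\eta/\theta}{\hat\psi}-\|\hat\psi\|^2\big]
\]
for every $\hat\psi\in L^\perp$ determined by $T$, $O(z+\theta\eta)$ and $\eta'$.

Let $\theta=\theta(v)$ with $v\in[v_1,n]$, and apply Theorem~\ref{thm:fixed} with $v_*=v$. Take $\hat\psi=(\hat r-P_C\hat r)/\sigma^2$, replaced by $0$ if its norm exceeds $n/\sigma$. On $\mathcal G$ we have $\sigma\hat\psi=P_{L^\perp}\hat\xi=\nu(\hat\xi)+O(n^{-15})$. By Lemma~\ref{lem:envelope}, $\ip\eta\nu$ and $\|\nu\|^2$ are test functions. Their means at $g$ are $\theta\sigma J$ and $\sigma^2J$. Therefore
\[
J_T\ge J(v)-K\big(\sigma^{-2}+(\sigma\theta)^{-1}\big).
\]
Here $v/2\le\sigma^2\le(v+1)/2$ and $v\ge\max(\theta^2,v_{\min})$. So the error term has integral $O(\log n)$ with respect to $\theta^2$.

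Write $h^{(v)}=h(z+\sqrt vG)$. Since $d\theta^2=dv-d\sigma^2$ and $J=n/\sigma^2$, we obtain
\[
h_0\le h_{\theta(v_1)}\le h_{\theta(n)}-h^{(n)}+h^{(v_1)}+\frac n2\log\frac{\sigma^2(n)}{\sigma^2(v_1)}+O(\log n).
\]
Now $\Cov z\preceq I$ and $\theta^2(n)\le n/2$, so $h_{\theta(n)}\le\frac n2\log(\pi en)+O(1)$. Also $h^{(n)}\ge n\log(2\pi en)$, $\sigma^2(n)\le(n+1)/2$ and $\sigma^2(v_1)=v_1n/(n+1)$. Hence
\[
h_0\le h^{(v_1)}-\frac n2\log(8\pi ev_1)+O(\log n).
\]
Together with \eqref{eqn:entropy} and \eqref{eqn:logdet}, this gives
\[
\mathsf H(\tau^*\mid A,B,c)\ge h(x^*)-h^{(v_1)}+\frac n2\log(2\pi ev_1)-K\log n=nS(v_1)-K\log n .
\]
Finally, $n\cE_2(v_1)=1$ implies $v_1=\bar v_0+O(1/n)$, so $nS(v_1)=nS_*+O(1)$.
\end{proof}

\subsection{The main result}

\begin{theorem}[Square planted Gaussian AVEs]\label{thm:main}
There is an absolute constant $K$ such that the following holds for all $n\ge2$. Let the entries of $A,B\in\R^{n\times n}$ and $x^*\in\R^n$ be independent standard normal variables, and let $c=Ax^*+B|x^*|$.
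\begin{itemize}
\item[(a)] For every $\varepsilon\in(0,1)$, independent runs of Algorithm~\ref{alg} produce an exact solution of $Ax+B|x|=c$ within $n^{K/\varepsilon}$ operations on real numbers, with probability at least $1-\varepsilon$ over the data and the runs.
\item[(b)] Given $(A,B,c)$, let $\pi$ be the law of the sign pattern $\tau^*$ of $x^*$, and let $\hat\pi$ be the law of the pattern produced by one run. Then $\E\KL(\pi\,\|\,\hat\pi)\le K\log n$.
\item[(c)] With $S_*>0$ as in \eqref{eqn:Sstar}, we have $|\mathsf H(\tau^*\mid A,B,c)-S_*n|\le K\log n$. In particular, the logarithm of the number of solutions has mean at least $S_*n-K\log n$.
\end{itemize}
\end{theorem}

\begin{proof}
We have
\[
0\le\E\KL(\pi\,\|\,\hat\pi)=\E\log\frac1{\hat\pi(\tau^*)}-\mathsf H(\tau^*\mid A,B,c).
\]
So (b) and (c) follow from Propositions~\ref{prop:loss} and~\ref{prop:entropy}, since $\pi$ is supported on sign patterns of solutions.

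Almost surely all the matrices $A+B\diag\tau$ are nonsingular, and then every pattern in the support of $\pi$ is accepted in Step 3. Let $q$ be the conditional probability that one run is accepted. By Jensen's inequality,
\[
\log q\ge\log\sum_{\pi(\tau)>0}\pi(\tau)\frac{\hat\pi(\tau)}{\pi(\tau)}\ge-\KL(\pi\,\|\,\hat\pi).
\]
By (b) and Markov's inequality, $q\ge n^{-3K/\varepsilon}$ with probability at least $1-\varepsilon/3$. On this event, $\lceil n^{3K/\varepsilon}\log(3/\varepsilon)\rceil$ runs all fail with probability at most $\varepsilon/3$. Their total cost exceeds $3/\varepsilon$ times its mean with probability at most $\varepsilon/3$. Enlarging $K$ proves (a).
\end{proof}

\begin{remark}
For any sequence $\omega_n\to\infty$, part (a) gives running time $n^{\omega_n}$ with probability tending to one. A fixed exponent with such a probability would follow if $\KL(\pi\,\|\,\hat\pi)=O(\log n)$ held with high probability, and not only in the mean. We leave this open. The exponent produced by our proof is large, and we make no claim about practical efficiency or bit complexity. The normal law of $x^*$ is used in Lemmas~\ref{lem:free}, \ref{lem:fixed} and~\ref{lem:state}.
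\end{remark}

\end{document}
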